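# Sharp Lower Bounds on the Analog Rate-Distortion Function of Cyclostationary Gaussian Processes with Memoryless Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When a continuous-time wide-sense cyclostationary Gaussian source is sampled at intervals longer than its correlation length, the samples are independent. Abakasanga, Shlezinger and Dabora characterized the low-distortion rate-distortion function (RDF) of such samples under asynchronous sampling, and conjectured that it represents the RDF of the analog source. In this work we determine how close the two can be.

For a continuous positive variance function and a correlation length shorter than the period, we show that the best convex lower bound on the analog RDF is the convex envelope of the RDFs of trains of independent, non-overlapping pulses. A single pulse train is optimal at all sufficiently small distortions, and at every distortion when the variance is constant. The proof rounds an arbitrary source to a pulse train using nested determinantal probability measures.

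With $p+\epsilon$ memoryless samples per period and $\epsilon\in(0,1)$ irrational, every such analog source needs strictly more rate per unit time than its samples, at every distortion below its average power. We obtain in closed form the infimum of this gap over all sources with a given minimal variance, for all distortions below that variance. We also show that, for almost every sampling offset, reconstruction from the samples leaves a mean squared error of at least $\epsilon(1-\epsilon)/(p+\epsilon)$ times the minimal variance, and this constant is sharp. Finally, for amplitude-modulated stationary sources with correlation length $\tau$, the least analog RDF is asymptotic to $\ln^2(1/D)/(8\tau)$ as the distortion $D$ tends to zero.

## I. Introduction

Communications waveforms are built symbol by symbol, so their statistics repeat in time. They are therefore modeled as continuous-time (CT) *wide-sense cyclostationary* (WSCS) processes [2]. A receiver that stores or relays such a waveform samples it and then compresses the samples. The sampling is called *synchronous* when the ratio of the period $T$ to the sampling interval $T_s$ is rational, and *asynchronous* otherwise.

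The fundamental limit of lossy compression is the rate-distortion function (RDF). For stationary Gaussian sources under mean squared error (MSE), it is given by reverse water-filling [3], [4]. Kipnis, Goldsmith and Eldar [5] extended this formula to WSCS Gaussian sources with a known autocorrelation function, and derived a lower bound for CT sources from their polyphase components. Abakasanga, Shlezinger and Dabora [1] treated asynchronous sampling with $T_s$ larger than the correlation length. For distortions below the minimal variance, they expressed the RDF of the samples as a limit superior of synchronous RDFs. Tan, Dabora and Poor [6], [7] later studied samples with memory.

Asynchronous samples explore the entire variance function of the source. On this basis it was conjectured in [1, Sec. V-B] that their RDF represents that of the analog source. The RDF of memoryless samples depends only on the variance function, whereas the analog RDF depends on the whole autocorrelation function. This raises an extremal question: *given the variance function and the correlation length, how small can the analog RDF be?*

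In this work we show that the extremal sources are trains of independent, non-overlapping pulses. For a correlation length shorter than the period, the convex envelope of their RDFs is the best convex lower bound on the analog RDF. It is the exact minimum at small distortion, and at all distortions for constant variance (Theorem 3). The difficulty is that overlapping pulses are correlated, and correlation lowers the rate. We remove the overlaps by a random rounding based on a theorem of Lyons [8].

We then compare the analog source with its memoryless asynchronous samples, measuring both rates per unit time. In this sense the conjectured equality fails for every source in the model, at every distortion below the average power. In the low-distortion regime of [1] we find the exact infimum of the gap, which stays positive even as the correlation length approaches $T_s$ (Theorem 4). The reason is that a period holds a whole number of pulses but a fractional number of samples. For amplitude-modulated stationary sources the ratio of the two rates is unbounded, and we find the sharp growth of the least analog RDF as the distortion vanishes (Theorem 5).

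Section II reviews the tools we use. Section III formulates the problem and gives the auxiliary results. Section IV states the main results and relates them to earlier work. Section V gives a numerical example, and Section VI concludes.

## II. Preliminaries and Background

We fix notation in Subsection II-A, recall Gaussian rate-distortion theory in Subsection II-B, and state Lyons' theorem in Subsection II-C.

### A. Notations

Rates are in nats, except in Section V. We write $\ln^+x=\max\{0,\ln x\}$ and $\mathrm i=\sqrt{-1}$. The principal submatrix of $\mathsf Q$ indexed by a set $I$ is $\mathsf Q_I$, and $\mathsf I$ is the identity matrix.

A function $g:[0,\infty)\to[0,\infty)$ is *admissible* if it is concave, nondecreasing and continuously differentiable, with $g(0)=0$. For a positive semidefinite trace-class operator $\mathsf K$ with eigenvalues $\lambda_k$, we write $\operatorname{tr}g(\mathsf K)=\sum_k g(\lambda_k)$.

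A nonnegative vector $\boldsymbol a$ *majorizes* $\boldsymbol b$ if they have the same sum and, for every $k$, the $k$ largest entries of $\boldsymbol a$ sum to at least the $k$ largest entries of $\boldsymbol b$. Vectors are padded with zeros when needed. In that case $\sum g(a_k)\le\sum g(b_k)$ for every admissible $g$ [11].

### B. The Rate-Distortion Function of Gaussian Sources

**Definition 1.** A pair $(R,D)$ is *achievable* for a CT source $S_c(t)$ if, for every $\eta>0$ and all large $L$, there is a code for $\{S_c(t)\}_{0\le t\le L}$ with at most $e^{L(R+\eta)}$ reproduction waveforms and
$$\frac1L\int_0^L\mathbb E\big(S_c(t)-\hat S(t)\big)^2dt\le D+\eta .$$
The *analog RDF* $R_c(D)$ is the infimum of the achievable rates. The RDF of a discrete-time source is defined in the same way, per sample.

For $\theta>0$, define the admissible function
$$g_\theta(x)=\frac12\ln^+\frac x\theta+\frac{\min\{x,\theta\}}{2\theta},\qquad g_\theta'(x)=\frac1{2\max\{x,\theta\}}.$$
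It equals $\inf_{d>0}\{\frac12\ln^+(x/d)+d/(2\theta)\}$. We use two standard facts [4].

First, suppose a code with $M$ codewords reproduces a Gaussian vector or waveform of covariance $\mathsf K$ with total expected squared error $d$. Applying the scalar converse to the independent Karhunen–Loève coefficients gives
$$\ln M+\frac d{2\theta}\ge\operatorname{tr}g_\theta(\mathsf K).\tag{1}$$

Second, suppose a source emits one independent Gaussian vector every $T$ time units, with independent entries of variances $E_1,\dots,E_n$. Its rate per unit time, at squared error $D$ per unit time, is
$$\sup_{\theta>0}\Big\{\frac1T\sum_jg_\theta(E_j)-\frac D{2\theta}\Big\}.\tag{2}$$
The supremum is attained at any $\theta$ satisfying $TD=\sum_j\min\{E_j,\theta\}$.

### C. Determinantal Probability Measures

Let $\mathsf Q$ be an orthogonal projection of rank $k$ on $\mathbb C^q$. There is a random $k$-element set $B\subseteq\{1,\dots,q\}$, called *determinantal with kernel* $\mathsf Q$, such that for every $I$
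$$\Pr(I\subseteq B)=\det\mathsf Q_I,\qquad\Pr(I\cap B=\emptyset)=\det(\mathsf I-\mathsf Q_I);\tag{3}$$
see [9, Secs. 2.2–2.3].

**Theorem 1** (Lyons [8]; see [9, Thm. 2.7]). *Let $\mathsf Q$ and $\mathsf Q'$ be orthogonal projections on $\mathbb C^q$, with the range of $\mathsf Q$ contained in that of $\mathsf Q'$. Then the corresponding determinantal sets can be coupled so that $B\subseteq B'$ almost surely.*

Lyons states this as stochastic domination, which is equivalent to the coupling by Strassen's theorem [10].

## III. Problem Formulation and Auxiliary Results

Subsection III-A describes the sources and their samples. Subsection III-B introduces pulse trains, and Subsection III-C compares them with arbitrary sources.

### A. Source Model

Let $\sigma^2(t)$ be continuous, positive and $T$-periodic, with minimum $\sigma^2_{\min}$, maximum $\sigma^2_{\max}$ and mean $P$. For $0<\tau<T$, let $\mathcal S(\sigma,\tau)$ be the class of real zero-mean Gaussian processes whose covariance $c(s,t)=\mathbb E\{S_c(s)S_c(t)\}$ satisfies
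$$c(t,t)=\sigma^2(t),\qquad c(s+T,t+T)=c(s,t),\qquad c(s,t)=0\ \text{ for }|s-t|>\tau .$$
We also require each process to be jointly measurable and to span a separable subspace of $L^2$. Every piecewise mean-square continuous process has such a version.

Whenever sampling is discussed, we adopt the asynchronous setting of [1]:
$$T=(p+\epsilon)T_s,\qquad p\in\{1,2,\dots\},\qquad\epsilon\in(0,1)\text{ irrational},\qquad\tau<T_s.\tag{4}$$
The samples $S_c(kT_s+\phi)$ are then independent, and their RDF is denoted by $R_\epsilon(D)$. We need the following elementary formula. For $D<\sigma^2_{\min}$, it is the limit of the Riemann sums in [1, Thm. 4].

**Proposition 1.** *Under (4), for every offset $\phi$ and every $D>0$,*
$$R_\epsilon(D)=\sup_{\theta>0}\Big\{\frac1T\int_0^Tg_\theta(\sigma^2(t))\,dt-\frac D{2\theta}\Big\}.\tag{5}$$
*For $D\le\sigma^2_{\min}$, this equals $\frac1{2T}\int_0^T\ln(\sigma^2(t)/D)\,dt$.*

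*Proof.* By Weyl's theorem, the sampling instants are equidistributed modulo $T$. Together with (1), this gives the lower bound.

For achievability we may assume $D<P$. Choose $\theta$ with $D=\frac1T\int_0^T\min\{\sigma^2,\theta\}$, and a periodic step function with $\sigma^2\le\tilde\sigma^2\le\sigma^2+\eta$. Scale the samples to have variances $\tilde\sigma^2$; undoing this at the decoder does not increase the error. The scaled samples form finitely many i.i.d. subsequences, whose frequencies are the normalized step lengths. Code each with distortion $\min\{\tilde\sigma^2,\theta\}$ and let $\eta\to0$. This achieves the rate $\frac1{2T}\int_0^T\ln^+(\sigma^2/\theta)$, which is the expression in braces at this $\theta$. ∎

### B. Pulse Trains

**Definition 2.** A *$\tau$-partition* $\Pi$ divides one period $(t_0,t_0+T]$, with $t_0$ arbitrary, into finitely many intervals $A_j=(t_{j-1},t_j]$ of length at most $\tau$. Its *energies* are $E_j=\int_{A_j}\sigma^2(t)\,dt$. Its *pulse train* is
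$$S_\Pi(t)=\sigma(t)\,\xi_{j,n},\qquad t\in A_j+nT,$$
where the $\xi_{j,n}$ are independent standard Gaussian variables.

Every pulse train belongs to $\mathcal S(\sigma,\tau)$. Its pulses are orthogonal, so its analog RDF $R_\Pi(D)$ is given by (2). For admissible $g$, define
$$\Gamma_\tau(g)=\inf_\Pi\sum_jg(E_j),$$
where $\Pi$ ranges over all $\tau$-partitions.

### C. A Trace Inequality

The next lemma turns overlapping pulses into disjoint ones while preserving the total power at each instant.

**Lemma 1.** *Let measurable sets $C_1,\dots,C_q$ cover a measure space. Let $\boldsymbol x(t)\in\mathbb C^q$ be square integrable, with $x_j(t)=0$ for $t\notin C_j$, and put $\mathsf G=\int\boldsymbol x\boldsymbol x^*dt$. For every admissible $g$ there is an ordering $j_1,\dots,j_q$ of the indices such that the sets $A_k=C_{j_k}\setminus\bigcup_{l<k}C_{j_l}$ satisfy*
$$\sum_{k=1}^qg\Big(\int_{A_k}\|\boldsymbol x(t)\|^2dt\Big)\le\operatorname{tr}g(\mathsf G).$$

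*Proof.* Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\mathsf G$, and let $\mathsf Q^{(k)}$ project onto the first $k$ vectors of a corresponding orthonormal eigenbasis. Apply Theorem 1 to consecutive projections and join the couplings into a Markov chain. This gives random sets $B_1\subset\dots\subset B_q$, where $B_k$ is determinantal with kernel $\mathsf Q^{(k)}$. Since $|B_k|=k$, they define a random ordering through $B_k=\{j_1,\dots,j_k\}$. Put $F_k=\int_{A_k}\|\boldsymbol x\|^2$.

Fix $t$ and let $I=\{j:t\in C_j\}$. Then $t\in A_1\cup\dots\cup A_k$ exactly when $B_k$ meets $I$. The eigenvalues of $\mathsf Q^{(k)}_I$ lie in $[0,1]$, so (3) gives
$$\Pr(B_k\cap I\ne\emptyset)=1-\det\big(\mathsf I-\mathsf Q^{(k)}_I\big)\ge\lambda_{\max}\big(\mathsf Q^{(k)}_I\big).$$
As $\boldsymbol x(t)$ is supported on $I$, it follows that
$$\Pr(B_k\cap I\ne\emptyset)\,\|\boldsymbol x(t)\|^2\ge\boldsymbol x(t)^*\mathsf Q^{(k)}\boldsymbol x(t).$$
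Integrating over $t$ yields
$$\mathbb E\{F_1+\dots+F_k\}\ge\operatorname{tr}\big(\mathsf Q^{(k)}\mathsf G\big)=\lambda_1+\dots+\lambda_k .$$
Thus $s_k=\sum_{l\le k}(\mathbb EF_l-\lambda_l)$ is nonnegative, and $s_0=s_q=0$. By concavity and summation by parts,
$$\mathbb E\sum_kg(F_k)-\sum_kg(\lambda_k)\le\sum_kg'(\lambda_k)(s_k-s_{k-1})=\sum_{k<q}\big(g'(\lambda_k)-g'(\lambda_{k+1})\big)s_k\le0 .$$
Some realization of the ordering therefore has the required property. ∎

**Theorem 2.** *Let $0<\tau<T$ and $S_c\in\mathcal S(\sigma,\tau)$, and let $\mathsf K_L$ be the covariance operator of $S_c$ on $L^2[0,L]$. For every admissible $g$,*
$$\liminf_{L\to\infty}\frac TL\operatorname{tr}g(\mathsf K_L)\ge\Gamma_\tau(g).$$

*Proof.* See Appendix A. The source is expanded in short overlapping pulses, and Lemma 1 is applied to their Gram matrix at each frequency. ∎

## IV. Lower Bounds on the Analog Rate-Distortion Function

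### A. Main Results

Define
$$R^*(D)=\sup_{\theta>0}\Big\{\frac{\Gamma_\tau(g_\theta)}T-\frac D{2\theta}\Big\}.\tag{6}$$

**Theorem 3.** *Let $0<\tau<T$.*

1. *Every source in $\mathcal S(\sigma,\tau)$ satisfies $R_c(D)\ge R^*(D)$ for all $D>0$. The function $R^*$ is the largest convex function with this property, and it is the lower convex envelope of $\inf_\Pi R_\Pi$.*

2. *Let $N=\lceil T/\tau\rceil$, and let $\Delta$ be the minimum of $E_1\cdots E_N$ over $\tau$-partitions with exactly $N$ intervals. There is $D_0>0$, depending on $\sigma$, $T$ and $\tau$, such that*
$$\min_{S_c\in\mathcal S(\sigma,\tau)}R_c(D)=R^*(D)=\frac N{2T}\ln\frac{N\Delta^{1/N}}{TD},\qquad0<D\le D_0.\tag{7}$$
*One pulse train attains the minimum throughout this range.*

3. *If the energies of a $\tau$-partition $\Pi_0$ majorize those of every other $\tau$-partition, then $R_{\Pi_0}=R^*$, so its pulse train minimizes $R_c(D)$ for every $D>0$. For constant variance, this holds when all intervals of $\Pi_0$ but at most one have length $\tau$.*

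*Proof.* See Appendix B. ∎

We next compare the source with its samples. Per period, the source needs $TR_c(D)$ nats and the samples need $(p+\epsilon)R_\epsilon(D)$ nats. For $0<d<1$, define
$$\Psi_{p,\epsilon}(d)=\begin{cases}\dfrac{1-\epsilon}2\ln\dfrac1d+\dfrac{p+1}2\ln\dfrac{p+1}{p+\epsilon}+\dfrac12\ln\epsilon,&d\le\dfrac{(p+1)\epsilon}{p+\epsilon},\\[3mm]\dfrac p2\ln\dfrac p{(p+\epsilon)d-\epsilon}-\dfrac{p+\epsilon}2\ln\dfrac1d,&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Assume (4), and let $S_c\in\mathcal S(\sigma,\tau)$.*

1. *For $0<D<P$, we have $R_c(D)\ge R_\epsilon(D)/\tau>R_\epsilon(D)/T_s$.*

2. *For $0<D<\sigma^2_{\min}$,*
$$TR_c(D)-(p+\epsilon)R_\epsilon(D)\ge\Psi_{p,\epsilon}\big(D/\sigma^2_{\min}\big)>0.\tag{8}$$

3. *For almost every offset $\phi$, every estimate $\hat S(t)$ formed from the unquantized samples satisfies*
$$\liminf_{L\to\infty}\frac1L\int_0^L\mathbb E\big(S_c(t)-\hat S(t)\big)^2dt\ge\frac{\epsilon(1-\epsilon)}{p+\epsilon}\,\sigma^2_{\min}.\tag{9}$$
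*This holds for every $\phi$ if $S_c$ is mean-square continuous or is a pulse train.*

*The bounds (8) and (9) are the best possible in terms of $p$, $\epsilon$, $\sigma^2_{\min}$ and $D$. Pulse trains of constant variance approach both as $\tau\uparrow T_s$.*

*Proof.* See Appendix C. ∎

A common way to realize a given variance function is to modulate a stationary process. At small distortion, such sources are much harder to compress than pulse trains.

**Theorem 5.** *Let $S_c(t)=\sigma(t)U(t)$, where $U$ is a zero-mean, unit-variance stationary Gaussian process whose autocorrelation is continuous and vanishes outside $[-\tau,\tau]$. Then*
$$R_c(D)\ge\frac1{8\tau}\ln^2\frac{\sigma^2_{\min}}D,\qquad0<D<\sigma^2_{\min}.\tag{10}$$
*The constant is sharp: taking the infimum over such $U$ separately for each $D$,*
$$\inf_UR_c(D)=\frac1{8\tau}\ln^2\frac1D+O\Big(\ln\frac1D\,\ln\ln\frac1D\Big),\qquad D\to0.$$

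*Proof.* See Appendix D. ∎

**Remark 1.** Pulse trains have jumps, but requiring mean-square continuity does not change the infima of the rates in Theorems 3 and 4. Within a small distance $h$ of each breakpoint, replace $\xi_{j,n}$ by $\xi_{j,n}\cos\psi(t)+\zeta\sin\psi(t)$. Here $\zeta$ is a new independent standard Gaussian variable for that breakpoint, and $\psi$ falls linearly from $\pi/2$ at the breakpoint to $0$ at distance $h$. The new source is mean-square continuous and lies in $\mathcal S(\sigma,\tau)$. An encoder can read each $\xi_{j,n}$ from the middle of its pulse and use a code for $S_\Pi$. This increases the root MSE by only $O(\sqrt h)$.

### B. Discussion and Relationship with Earlier Work

The conjecture in [1] has two parts. One is that the asynchronous RDF does not depend on the sampling rate or offset. Per sample, and under (4), this is true by Proposition 1. The other identifies it with the analog RDF. No normalization is specified in [1], and we have compared rates per unit time. For the sources of Theorem 5, no constant normalization works, since $R_\epsilon(D)$ grows only as $\frac12\ln(1/D)$.

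The gap (8) reflects the lack of synchronization. If $\epsilon=0$ and $\tau=T_s$, a constant-variance train of $p$ equal pulses is determined by its samples and has the same rate per period (compare [5, Example 3]). Under (4) we have $N\ge p+1$, so (7) gives
$$\liminf_{D\to0}\frac{T_sR_c(D)}{R_\epsilon(D)}\ge\frac{p+1}{p+\epsilon}.$$

The closest earlier lower bound is [5, Prop. 3], proved for Lipschitz autocorrelation functions. When $\tau<T$, it reads
$$TR_c(D)\ge\tfrac12\ln^+(P/D).\tag{11}$$
The right side is convex in $D$, and every pulse train satisfies (11). Hence $R^*$ is never weaker. At small distortion it raises the coefficient of $\ln(1/D)$ by the factor $\lceil T/\tau\rceil$ and gives the exact additive constant. The formula in [5, Thm. 2] evaluates the RDF for one specified autocorrelation function, and [6], [7] concern the RDF of the samples. These results do not minimize over analog sources.

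Schur's majorization theorem [11] gives $\operatorname{tr}g(\mathsf G)\le\sum_jg(\mathsf G_{jj})$, which is the wrong direction for a converse. Lemma 1 obtains the opposite direction by reassigning power among the pulses. The nesting in Lyons' theorem is what allows one random partition to control all partial sums of the eigenvalues at once.

A squared logarithm appears in Tsirelson's small-deviation estimate for stationary Gaussian processes with compactly supported correlation [12]. Theorem 5 is a rate-distortion counterpart with a sharp constant. Its construction uses the Kaiser window [13]. Its converse uses Archimedes' measure on a disc, familiar from the classical solution of the plank problem.

## V. Numerical Examples

We use a variance function from [1, Sec. V], with the period normalized to $T=1$. It rises linearly from $0.2$ to $5$ in time $0.01$, stays at $5$ for time $0.2$, falls linearly in time $0.01$, and equals $0.2$ elsewhere. As in [1], $p=2$ and $\epsilon=\pi/7$, so $T_s\approx0.408$. We take $\tau=0.4$.

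The energy above the level $0.2$ is $1.008$, and it lies in an interval of length $0.22$. Any $k$ intervals of a $\tau$-partition therefore carry energy at most $1.008+0.2\min\{1,0.4k\}$. The partition with lengths $(0.4,0.4,0.2)$ whose first interval covers the peak meets this bound for every $k$. Its energies are $(1.088,\,0.08,\,0.04)$. By part 3 of Theorem 3, its pulse train is optimal at every distortion.

The table lists the resulting rates in bits per period.

| $D$ | Earlier bound (11) | Asynchronous samples | Least analog RDF |
|---|---|---|---|
| 0.18 | 1.37 | 1.41 | 2.08 |
| 0.05 | 2.30 | 3.67 | 4.78 |
| 0.01 | 3.46 | 6.51 | 8.26 |
| 0.001 | 5.12 | 10.58 | 13.24 |

At $D=0.18$, the value used in [1], every source in this class needs at least $47\%$ more rate than its samples. For the same $p$ and $\epsilon$, the reconstruction error in (9) is at least $0.101\,\sigma^2_{\min}$.

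## VI. Conclusions

For WSCS Gaussian sources with a given variance function and a correlation length shorter than the period, pulse trains determine the best convex lower bound on the analog RDF. Consequently, the rate of memoryless asynchronous samples falls short of the analog rate, and at distortions below the minimal variance the infimum of the gap is $\Psi_{p,\epsilon}$.

Two questions are left open. We have not determined whether the pointwise infimum of $R_c(D)$ equals $\inf_\Pi R_\Pi(D)$ at intermediate distortions when no partition majorizes all the others. We have also not found the least reconstruction error for a prescribed nonconstant variance function.

## Appendix A: Proof of Theorem 2

Fix an integer $m$ large enough that $\delta=T/m$ satisfies $\delta\le\tau$ and $\tau+\delta<T$.

**Step 1: Expansion in short pulses.** Let $\mathcal H_k$ be the closed span of $\{S_c(s):s\le k\delta\}$, and let $\mathcal G_k=\mathcal H_k\ominus\mathcal H_{k-1}$. The variable $S_c(t)$ lies in $\mathcal H_k$ when $k\delta\ge t$, and is orthogonal to $\mathcal H_k$ when $k\delta<t-\tau$. Hence it is the sum of its projections on the spaces $\mathcal G_k$, and its projection on $\mathcal G_k$ vanishes unless
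$$t\in\big((k-1)\delta,\;k\delta+\tau\big].\tag{12}$$

By cyclostationarity, $S_c(t)\mapsto S_c(t+T)$ extends to a unitary map $V$ with $V\mathcal G_k=\mathcal G_{k+m}$. Let $\xi_1,\xi_2,\dots$ list orthonormal bases of $\mathcal G_1,\dots,\mathcal G_m$, and put $v_j(t)=\mathbb E\{S_c(t)\xi_j\}$. The variables $V^n\xi_j$ are orthonormal, and
$$S_c(t)=\sum_{j}\sum_{n\in\mathbb Z}v_j(t-nT)\,V^n\xi_j,\qquad\sigma^2(t)=\sum_{j,n}v_j(t-nT)^2.\tag{13}$$
Each $v_j$ vanishes outside an interval $J_j\subset(0,2T)$ of the form (12), which has length $\tau+\delta$.

Let $C_j$ be the image of $J_j$ on the circle $\mathbb R/T\mathbb Z$. These arcs cover the circle because $\sigma^2>0$. At most $m$ of them are distinct, so $C_1,\dots,C_q$ cover it for all large $q$. If the list of $\xi_j$ is finite, take $q$ to be its length. Define
$$w_q(t)=\sum_{j\le q}\sum_nv_j(t-nT)^2,\qquad\eta_q=\int_0^T(\sigma^2-w_q)\,dt .$$
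Then $w_q\le\sigma^2$, and $\eta_q\to0$ by monotone convergence.

**Step 2: A bound at each frequency.** For real $\omega$, $t\in(0,T]$ and $j\le q$, let
$$x_j(t)=\sum_nv_j(t-nT)e^{\mathrm in\omega}.$$
Since $|J_j|<T$, at most one term is nonzero. Thus $\|\boldsymbol x(t)\|^2=w_q(t)$, and $x_j$ vanishes off $C_j$. Unfolding the integral gives
$$\mathsf G(\omega):=\int_0^T\boldsymbol x\boldsymbol x^*dt=\sum_{|r|\le1}\mathsf G_re^{-\mathrm ir\omega},\qquad(\mathsf G_r)_{jl}=\int_{\mathbb R}v_j(t)v_l(t-rT)\,dt.$$

Apply Lemma 1. Each resulting set $A_k$ is the image of $J_{j_k}$ after removing half-open intervals of the same length as $J_{j_k}$. Such an interval can only remove an initial or a final segment. Hence $A_k$ is empty or is a half-open arc, and the nonempty $A_k$ form a $(\tau+\delta)$-partition. Since $g$ is Lipschitz with constant $g'(0)$,
$$\operatorname{tr}g(\mathsf G(\omega))\ge\sum_kg\Big(\int_{A_k}w_q\Big)\ge\Gamma_{\tau+\delta}(g)-g'(0)\eta_q.\tag{14}$$

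**Step 3: Return to a finite interval.** Let $M=\lfloor L/T\rfloor-1$ and assume $M\ge2$. The pulses $v_j(\cdot-nT)$ with $j\le q$ and $0\le n<M$ are supported in $[0,L]$. By (13), $\mathsf K_L$ dominates the sum of their rank-one operators. That sum has the same nonzero eigenvalues as their Gram matrix $\mathsf T=(\mathsf G_{n'-n})_{0\le n,n'<M}$, in which $\mathsf G_r=0$ for $|r|\ge2$. Since $g$ is nondecreasing, $\operatorname{tr}g(\mathsf K_L)\ge\operatorname{tr}g(\mathsf T)$.

The matrix $\mathsf T$ is obtained by deleting one block row and column from a block circulant matrix with $M+1$ block rows. The eigenvalues of that circulant are those of $\mathsf G(2\pi k/(M+1))$ for $0\le k\le M$. They lie in $[0,PT]$, because $\operatorname{tr}\mathsf G(\omega)\le PT$. Cauchy interlacing and (14) give
$$\operatorname{tr}g(\mathsf K_L)\ge(M+1)\big(\Gamma_{\tau+\delta}(g)-g'(0)\eta_q\big)-q\,g(PT).$$
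Letting $L\to\infty$ and then $q\to\infty$ shows that the limit inferior in the theorem is at least $\Gamma_{\tau+\delta}(g)$.

**Step 4: Removal of $\delta$.** A $(\tau+\delta)$-partition has at most $T/\tau$ intervals longer than $\tau$. Splitting a piece of length $\delta$ off each of them gives a $\tau$-partition. Therefore
$$\Gamma_\tau(g)\le\Gamma_{\tau+\delta}(g)+g'(0)\,\sigma^2_{\max}\,\delta T/\tau .$$
Letting $m\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

**Part 1.** By (1) and Theorem 2, every achievable pair satisfies $R+D/(2\theta)\ge\Gamma_\tau(g_\theta)/T$. Hence $R_c\ge R^*$. By (6), $R^*$ is convex and nonnegative.

Let $f$ be a convex function on $(0,\infty)$ lying below every $R_\Pi$, and let $a-bD$ be a supporting line of $f$. Since $R_\Pi(D)=0$ for $D\ge P$, we have $b\ge0$. If $b=0$, then $a\le0\le R^*$. Otherwise write $b=1/(2\theta)$. Evaluating (2) at $D=\frac1T\sum_j\min\{E_j,\theta\}$ gives $a\le\frac1T\sum_jg_\theta(E_j)$ for every $\Pi$. So the line lies below $R^*$, and therefore $f\le R^*$.

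**Part 2.** Call $\sum_jg_\theta(E_j)$ the *cost* of a partition. Put
$$\ell=T-(N-1)\tau>0,\qquad e_0=\ell\sigma^2_{\min},\qquad\kappa=\sigma^2_{\max}/\sigma^2_{\min}.$$
Every $\tau$-partition has at least $N$ intervals. If it has exactly $N$, all lengths lie in $[\ell,\tau]$. Thus $\Delta$ is positive and is attained, by compactness. For $\theta\le e_0$, the least cost of an $N$-interval partition is
$$C(\theta)=\frac N2+\frac12\ln\frac\Delta{\theta^N}.$$

We show that for small $\theta$ no other partition costs less. Take a partition with more than $N$ intervals, sort its energies in decreasing order, and put $e=\sum_{j>N}E_j$. Any $N-1$ intervals leave a length of at least $\ell$ uncovered, so $E_N+e\ge e_0$.

*Case $e>e_0/2$.* Put $b=e_0/(2N+2)$. Then $\sum_j\min\{E_j,b\}\ge(N+1)b$. This is immediate if $E_{N+1}\ge b$, and otherwise the sum is at least $e$. Concavity and monotonicity give $g_\theta(E)\ge g_\theta(b)\min\{E,b\}/b$. The cost is therefore at least
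$$(N+1)g_\theta(b)=\frac{N+1}2\ln\frac1\theta+O(1).$$
This exceeds $C(\theta)$ for all $\theta$ below a threshold that does not depend on the partition.

*Case $e\le e_0/2$.* Now $E_N\ge e_0/2$. Discard the intervals with $j>N$, whose total length $z$ is at most $e/\sigma^2_{\min}$. Lengthen the remaining $N$ intervals, each to at most $\tau$, until their lengths sum to $T$. This is possible because $N\tau\ge T$. Place them end to end in their original cyclic order, keeping one left endpoint fixed.

Each endpoint is displaced by the added length before it minus the discarded length before it. Both lie in $[0,z]$, so it moves by at most $z$. Each energy thus increases by at most $2\kappa e$. Since $g_\theta'\le1/e_0$ on $[e_0/2,\infty)$, the cost of these $N$ intervals rises by at most $2N\kappa e/e_0$. By concavity, the discarded intervals cost at least $(2e/e_0)\,g_\theta(e_0/2)$. The total cost does not increase once $g_\theta(e_0/2)\ge N\kappa$, which holds for small $\theta$.

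Hence $\Gamma_\tau(g_\theta)=C(\theta)$ for all $\theta\le\theta_0$, for some $\theta_0\in(0,e_0]$. Let $D\le D_0:=N\theta_0/T$ and take $\theta=TD/N$ in (6). This gives $R^*(D)\ge\frac1{2T}\ln(\Delta/\theta^N)$. By (2), the partition attaining $\Delta$ has exactly this RDF, which proves (7).

**Part 3.** By majorization, $\Pi_0$ attains $\Gamma_\tau(g_\theta)$ for every $\theta$. Comparing (2) with (6) gives $R_{\Pi_0}=R^*$. For constant variance, any $k$ intervals carry energy at most $\sigma^2\min\{k\tau,T\}$, and the stated partition attains this for every $k$. ∎

## Appendix C: Proof of Theorem 4

**Part 1.** Let $A$ be an interval of length at most $\tau$ and energy $E$. Jensen's inequality and $g_\theta(0)=0$ give
$$g_{\tau\theta}(E)=g_\theta(E/\tau)\ge\frac1\tau\int_Ag_\theta(\sigma^2(t))\,dt.$$
Summing over a partition and comparing (5) with (6) yields $R^*(D)\ge R_\epsilon(D)/\tau$. Taking $\theta=\sigma^2_{\max}$ in (5) shows that $R_\epsilon(D)>0$ for $D<P$.

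For the remaining parts, rescale time and amplitude so that $T_s=1$ and $\sigma^2_{\min}=1$. Then $T=p+\epsilon>1$ and $S_c\in\mathcal S(\sigma,1)$. The lengths in any $1$-partition are majorized by $(1,\dots,1,\epsilon)$, with $p$ ones.

**Part 2.** Let $0<D<1$ and define
$$r_0(D)=\sup_{\theta>0}\Big\{p\,g_\theta(1)+g_\theta(\epsilon)-\frac{TD}{2\theta}\Big\}.$$
By (2), the supremum is attained at the $\theta\in(0,1)$ satisfying $p\theta+\min\{\epsilon,\theta\}=TD$. Solving for $\theta$ gives
$$r_0(D)-\frac T2\ln\frac1D=\Psi_{p,\epsilon}(D).$$

Fix this $\theta$. For $0<l\le1$ and $y\ge1$,
$$\frac{\partial}{\partial y}g_\theta(ly)=\frac l{2\max\{ly,\theta\}}\ge\frac l{2y},$$
so $g_\theta(ly)\ge g_\theta(l)+\frac l2\ln y$. For an interval $A$ of length $l$ and energy $E$, take $y=E/l$ and apply Jensen's inequality to the logarithm:
$$g_\theta(E)\ge g_\theta(l)+\frac12\int_A\ln\sigma^2(t)\,dt .$$
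Sum over a $1$-partition, use majorization of the lengths, and apply part 1 of Theorem 3. The result is
$$TR_c(D)\ge r_0(D)+\frac12\int_0^T\ln\sigma^2(t)\,dt .$$
By Proposition 1, $(p+\epsilon)R_\epsilon(D)=\frac T2\ln\frac1D+\frac12\int_0^T\ln\sigma^2$. Subtracting gives the first inequality in (8).

Taking $\theta=D$ in the definition of $r_0$ gives $\Psi_{p,\epsilon}(D)\ge g_D(\epsilon)-\epsilon g_D(1)$. This is positive because $g_D$ is concave, vanishes at $0$, and is not linear on $[0,1]$.

**Part 3.** Let $\rho(s,t)=c(s,t)/(\sigma(s)\sigma(t))$ and $t_k=k+\phi$. The samples are independent and jointly Gaussian with $S_c(t)$, so the minimum MSE at time $t$ is
$$\sigma^2(t)\Big(1-\sum_k\rho(t,t_k)^2\Big)\ge1-\sum_k\rho(t,t_k)^2.\tag{15}$$
The function $u(s)=\int_{\mathbb R}\rho(t,s)^2dt$ is bounded and $T$-periodic. Let $\bar u$ be its mean. By the ergodic theorem for an irrational rotation, for almost every $\phi$,
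$$\frac1L\int_0^L\sum_k\rho(t,t_k)^2dt=\frac1L\sum_{0\le t_k\le L}u(t_k)+O(1/L)\longrightarrow\bar u .$$
For a mean-square continuous source $u$ is continuous, and for a pulse train it is a step function. In those cases Weyl's theorem gives the limit for every $\phi$. The average error is thus at least $1-\bar u$.

To bound $\bar u$, apply Theorem 2 to the unit-variance source $S_c/\sigma$ with correlation length $1$. Its covariance operator has $\|\mathsf K_L\|\le2$, because $|\rho|\le1$ and $\rho$ vanishes for $|s-t|>1$. Also $\operatorname{tr}\mathsf K_L=L$ and $\operatorname{tr}\mathsf K_L^2=L\bar u+O(1)$. Take the admissible function $g(x)=4x-x^2$ for $x\le2$ and $g(x)=4$ for $x>2$. Then
$$4T-T\bar u\ge\Gamma_1(g)=4T-p-\epsilon^2 .$$
Hence $1-\bar u\ge\epsilon(1-\epsilon)/(p+\epsilon)$, which is (9).

**Sharpness.** Let $\sigma^2\equiv1$ and $T/(p+1)\le\tau<1$. Take $p$ pulses of length $\tau$ and one of length $T-p\tau$. As $\tau\uparrow1$, the energies tend to $(1,\dots,1,\epsilon)$. Thus $TR_\Pi(D)\to r_0(D)$, and (8) is approached. For this source (15) is an equality, and $u(s)$ is the length of the pulse containing $s$. Its average minimum MSE is therefore
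$$1-\frac{p\tau^2+(T-p\tau)^2}{T}\longrightarrow\frac{\epsilon(1-\epsilon)}{p+\epsilon}.\qquad∎$$

## Appendix D: Proof of Theorem 5

**Lemma D.1.** *Let $F$ be entire, with $|F(z)|\le Ce^{\tau|\operatorname{Im}z|}$ for some $C$. For every real $x_0$,*
$$\int_{\mathbb R}\ln^+|F(t)|\,dt\ge\frac\pi{2\tau}\big(\ln^+|F(x_0)|\big)^2.$$

*Proof.* We may take $x_0=0$ and assume that the integral, denoted by $Y$, is finite. The functions $F(z)e^{\pm\mathrm i\tau z}$ are bounded in the upper and lower half-planes, respectively. The Poisson inequality for bounded analytic functions [14] gives, for $y=\operatorname{Im}z\ne0$,
$$\ln|F(z)|\le\tau|y|+\int_{\mathbb R}\frac{|y|}{\pi|z-t|^2}\ln^+|F(t)|\,dt.\tag{16}$$

For $a>0$, let $\mu$ be the probability measure on $|z|<a$ with density $\big(2\pi a\sqrt{a^2-|z|^2}\big)^{-1}$. This density integrates to $1/(2a)$ along every chord of the disc. In particular, $y$ is uniform on $[-a,a]$ under $\mu$, and $\int|y|\,d\mu=a/2$.

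For real $t$, use coordinates $z=t+se^{\mathrm i\varphi}$ with $s\in\mathbb R$ and $0<\varphi<\pi$. The area element is $|s|\,ds\,d\varphi$, so
$$\int\frac{|y|}{\pi|z-t|^2}\,d\mu(z)\le\int_0^\pi\frac{\sin\varphi}\pi\cdot\frac1{2a}\,d\varphi=\frac1{\pi a}.$$
Since $\ln|F|$ is subharmonic and $\mu$ is radial, integrating (16) yields
$$\ln|F(0)|\le\frac{\tau a}2+\frac Y{\pi a}.$$
The infimum of the right side over $a$ is $\sqrt{2\tau Y/\pi}$. ∎

Multiplying or dividing the waveforms by $\sigma(t)$ shows that the RDF $R_U$ of $U$ satisfies
$$R_U(D/\sigma^2_{\min})\le R_c(D)\le R_U(D/\sigma^2_{\max}).\tag{17}$$
Let $r$ be the autocorrelation of $U$, and let $\Phi(z)=\int_{-\tau}^\tau r(s)e^{-\mathrm izs}ds$. This function satisfies the hypothesis of Lemma D.1. On the real line it is nonnegative, with integral $2\pi$. By [3], [4],
$$R_U(D)=\frac1{4\pi}\int\ln^+\frac{\Phi(\omega)}\theta\,d\omega,\qquad D=\frac1{2\pi}\int\min\{\Phi(\omega),\theta\}\,d\omega.\tag{18}$$

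**Lower bound.** If $D<1$, then $\theta<\Phi_{\max}:=\max_\omega\Phi(\omega)$. Hence $\min\{\Phi,\theta\}\ge\Phi\,\theta/\Phi_{\max}$, which gives $D\ge\theta/\Phi_{\max}$. Applying Lemma D.1 to $\Phi/\theta$ at a maximum point gives
$$R_U(D)\ge\frac1{8\tau}\ln^2\frac{\Phi_{\max}}\theta\ge\frac1{8\tau}\ln^2\frac1D .$$
With (17), this proves (10).

**Upper bound.** Rescale time so that $\tau=2$. For $a\ge2$, let
$$H(z)=\frac{\sinh\sqrt{a^2-z^2}}{\sqrt{a^2-z^2}},$$
the transform of the Kaiser window [13]. It is entire of exponential type $1$, and it is real, even and square integrable on the real line. By the Paley–Wiener theorem, it is the Fourier transform of a function supported in $[-1,1]$. Put $Z=\frac1{2\pi}\int H^2$. Then $\Phi=H^2/Z$ is the spectral density of a process $U$ satisfying the hypotheses of the theorem.

We have $H(\omega)\le e^{\sqrt{a^2-\omega^2}}$ for $|\omega|\le a$, and $H(\omega)^2\le\min\{1,(|\omega|-a)^{-2}\}$ for $|\omega|>a$. Also $H(\omega)\ge\sinh(a-1)/a$ for $|\omega|\le1$. With $\theta=1/Z$ in (18), the rate is at most
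$$\frac1{4\pi}\int_{-a}^a2\sqrt{a^2-\omega^2}\,d\omega=\frac{a^2}4,$$
and the distortion is at most
$$\frac{2a+4}{2\pi Z}\le\frac{a^2(a+2)}{\sinh^2(a-1)}.$$
Choose $a=\frac12\ln\frac1D+2\ln\ln\frac1D$. The distortion is then $o(D)$, so it is below $D/\sigma^2_{\max}$ for small $D$. By (17),
$$R_c(D)\le\frac1{16}\ln^2\frac1D+O\Big(\ln\frac1D\,\ln\ln\frac1D\Big).$$
Since $8\tau=16$, this matches (10). ∎
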